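\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A Short Proof of the Event Study Decomposition\\ with Heterogeneous Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coefficients on leads and lags in a two-way fixed effects regression are routinely read as dynamic treatment effects. Sun and Abraham (2021) showed that each coefficient mixes cohort-specific effects from different relative periods, with weights given by auxiliary regressions. We prove their decomposition by adding up the auxiliary regressions. The argument uses only the first-order conditions of least squares: no regressor is partialled out, and no formula for any coefficient is needed. It also supplies a term for never-treated units that the original statement omits and that matters when parallel trends fails.
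\end{abstract}

\section{Introduction}

When units adopt a treatment at different dates, applied work commonly traces out its effects with the regression
\begin{equation}
Y_{i,t}=\alpha_i+\lambda_t+\sum_{g\in\mathcal G}\mu_g\mathbf 1\{t-E_i\in g\}+\upsilon_{i,t}.\label{eq:twfe}
\end{equation}
In this equation $E_i$ is the adoption date of unit $i$, each $g$ is a bin of periods relative to adoption, and $\alpha_i$ and $\lambda_t$ are fixed effects. The main theorem of \citet{SA}, henceforth SA, describes what $\mu_g$ measures. It is a linear combination of cohort-specific terms whose weights sum to one over the bin $g$, to zero over each other bin, and to minus one over the excluded periods. Each weight is the coefficient obtained by replacing the outcome in (\ref{eq:twfe}) with the indicator of one cohort in one period. This is their Proposition 1, and their Propositions 2--4 give its causal forms.\footnote{All references to the text of SA, including the corrections below, are to the version of arXiv:1804.05785 dated September 22, 2020. Our Propositions 1--4 are numbered to match theirs. We do not discuss their interaction-weighted estimator.}

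Our first aim is a simpler proof of this theorem, for arbitrary bins and excluded periods, with or without never-treated units. Earlier proofs solve the regression and then rearrange the solution. We do not solve it. We multiply each auxiliary regression equation by its cohort-specific term and add. The outcome differs from this sum by a unit effect, a time effect and a variable that already satisfies the first-order conditions, so the coefficients can be read off. The resulting identity, Lemma \ref{lem:main}, gives the decomposition when applied to $Y$ and the sums of the weights when applied to indicators.

Our second aim is to correct the statement in one case. If some units are never treated and parallel trends fails, Proposition 1 of SA lacks a term. We give that term and a two-period example in which it is nonzero. We also show that the original formula holds, with the original weights, once trends are measured against the never-treated cohort. The causal conclusions of SA are unaffected.

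After a discussion of earlier proofs, Section \ref{sec:design} sets up the design and Section \ref{sec:results} states the results. Section \ref{sec:examples} works through two examples, and Section \ref{sec:conclusions} concludes. The proofs are in the Appendix and rely on no cited result.

\subsection{Related Literature}

The formal proofs we know of use partialling out. SA establish a lemma on double-demeaning, express $\mu_g$ through an inverse moment matrix, expand that expression, and recognize its terms as auxiliary regression coefficients. Shorter arguments use the residual of one regressor on all the others. \citet{dCDH} and \citet{GHK} obtain contamination formulas in this way for regressions with several treatments, which include versions of the event study regression. \citet{Shen} derive the corresponding weights on individual observations. \citet[Corollary 4.4]{Bhowal} recovers the weights of SA for a specification without leads or binned endpoints, viewing it as a restriction of a saturated regression whose identification requires never-treated units.

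To reach the theorem of SA by the residual route, one applies the Frisch--Waugh--Lovell theorem to write $\mu_g$ as a ratio, checks that the residualized regressor depends only on cohort and period, and uses its orthogonality relations. One then applies the Frisch--Waugh--Lovell theorem again to identify the weights with the auxiliary coefficients. Our proof uses neither that theorem nor the residualized regressor. The weights enter as auxiliary coefficients from the start, and the only verification is that one explicit variable is a regression residual.

The idea of exploiting linearity in the outcome is not ours. \citet{BJ} and \citet{Gardner} describe the weights of the static regression by putting indicators on the left-hand side, and SA sum their weights by regressing an included indicator on itself, as we do. Closest to our argument is the intuition in Section 3.6 of SA. It assumes parallel trends, applies the omitted variables formula to a saturated regression with cohort effects, and leaves the formal derivation to the double-demeaning proof. We show that linearity gives a complete proof without the saturated regression, the omitted variables formula or parallel trends. Our handling of the unit effects is the usual within transformation; see \citet{Mundlak} and \citet{Wooldridge} for related equivalences.

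\section{Event studies design}\label{sec:design}

We use the setting of SA. A randomly drawn unit $i$ is observed in periods $t=0,\dots,T$. It is first treated at $E_i\in\{0,\dots,T,\infty\}$, where $\infty$ means never, and it stays treated. Let $\mathcal E$ be the support of $E_i$. An element of $\mathcal E$ is a \emph{cohort}, and a pair $(e,t)\in\mathcal E\times\{0,\dots,T\}$ is a \emph{cell}.

\subsection{Defining treatment effects}

Let $Y_{i,t}$ be the observed outcome and $Y^\infty_{i,t}$ the outcome the unit would have if never treated. Both are integrable, and they coincide when $E_i=\infty$.

\begin{defn}
For a finite cohort $e$ and a relative period $\ell$ with $0\le e+\ell\le T$,
\[
CATT_{e,\ell}=E[Y_{i,e+\ell}-Y^\infty_{i,e+\ell}\mid E_i=e].
\]
\end{defn}

Throughout, sums indexed by $e$ and $\ell$ run over these pairs only.

\subsection{Identifying assumptions}

Each of the following is imposed only where it is named.

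\begin{assumption}[Parallel trends]\label{as:pt}
For all $s$ and $t$, $E[Y^\infty_{i,t}-Y^\infty_{i,s}\mid E_i=e]$ is constant over $e\in\mathcal E$.
\end{assumption}

\begin{assumption}[No anticipation]\label{as:na}
$CATT_{e,\ell}=0$ whenever $\ell<0$.
\end{assumption}

\begin{assumption}[Homogeneity]\label{as:hom}
There are numbers $ATT_\ell$ such that $CATT_{e,\ell}=ATT_\ell$ for all pairs $(e,\ell)$.
\end{assumption}

\section{Coefficients from linear two-way fixed effects regression}\label{sec:results}

\subsection{Specification and weights}

For $S\subseteq\{-T,\dots,T\}$ put $D^S_{i,t}=\mathbf 1\{t-E_i\in S\}$, which is zero for never-treated units. In indices we abbreviate $\{\ell\}$ to $\ell$. The specification is any family $\mathcal G$ of disjoint subsets of $\{-T,\dots,T\}$, and $g^{excl}$ is the set of relative periods that lie in none of them. Static, binned and fully dynamic regressions all have this form.

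\begin{defn}\label{def:reg}
A \emph{residual} is an integrable random vector $(\upsilon_{i,t})_{t=0}^T$ such that
\begin{equation}
\sum_t\upsilon_{i,t}=0,\qquad E[\upsilon_{i,t}]=0\ \text{ for all }t,\qquad \sum_tE[D^g_{i,t}\upsilon_{i,t}]=0\ \text{ for all }g\in\mathcal G.\label{eq:foc}
\end{equation}
A \emph{regression} of an integrable outcome $Z=(Z_{i,t})_{t=0}^T$ is an almost sure identity
\begin{equation}
Z_{i,t}=\alpha_i+\lambda_t+\sum_{g\in\mathcal G}c_gD^g_{i,t}+\upsilon_{i,t}\label{eq:reg}
\end{equation}
in which $\alpha_i$ is a random variable, $\lambda_t$ and $c_g$ are constants, and $\upsilon$ is a residual. We write $\beta_g(Z)=c_g$.
\end{defn}

This is the ordinary population regression, since (\ref{eq:foc}) lists the least squares first-order conditions for $\alpha_i$, $\lambda_t$ and $c_g$. As in SA, the coefficients are taken to be well defined. That is, there is no perfect multicollinearity:
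\begin{equation}
\sum_{g\in\mathcal G}c_g\mathbf 1\{t-e\in g\}\ \text{ has the form }a_e+b_t\text{ on all cells only if every }c_g=0.\label{eq:rank}
\end{equation}
Remark \ref{rem:defined} recalls why this suffices.

Let $C^{e,s}_{i,t}=\mathbf 1\{E_i=e,\ t=s\}$ be the indicator of the cell $(e,s)$. The coefficient of interest, the weights of SA, and the cell weights are
\[
\mu_g=\beta_g(Y),\qquad \omega^g_{e,\ell}=\beta_g\bigl(D^\ell\cdot\mathbf 1\{E_i=e\}\bigr),\qquad w^g_{e,s}=\beta_g(C^{e,s}).
\]
For finite cohorts $D^\ell\cdot\mathbf 1\{E_i=e\}=C^{e,e+\ell}$, so $\omega^g_{e,\ell}=w^g_{e,e+\ell}$. The cell weights also cover the never-treated cohort, which has no relative periods.

\subsection{Interpreting the coefficients without identifying assumptions}

Define the difference in trends in cell $(e,t)$ by
\begin{equation}
\Delta_{e,t}=E[Y_{i,t}-Y^\infty_{i,0}\mid E_i=e]-E[Y^\infty_{i,t}-Y^\infty_{i,0}].\label{eq:delta}
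\end{equation}

\begin{prop}\label{prop:one}
For every $g\in\mathcal G$,
\begin{equation}
\mu_g=\sum_{\ell\in g}\sum_e\omega^g_{e,\ell}\Delta_{e,e+\ell}
+\sum_{g'\ne g}\sum_{\ell\in g'}\sum_e\omega^g_{e,\ell}\Delta_{e,e+\ell}
+\sum_{\ell\in g^{excl}}\sum_e\omega^g_{e,\ell}\Delta_{e,e+\ell}+R_g,\label{eq:decomp}
\end{equation}
where $R_g=\sum_tw^g_{\infty,t}\Delta_{\infty,t}$ if $\infty\in\mathcal E$, and $R_g=0$ otherwise. The weights satisfy
\begin{itemize}
\item[(i)] $\sum_{\ell\in g}\sum_e\omega^g_{e,\ell}=1$;
\item[(ii)] $\sum_{\ell\in g'}\sum_e\omega^g_{e,\ell}=0$ for each $g'\in\mathcal G$ other than $g$;
\item[(iii)] $\sum_{\ell\in g^{excl}}\sum_e\omega^g_{e,\ell}=-1$;
\item[(iv)] $\omega^g_{\infty,\ell}=0$ for all $\ell$.
\end{itemize}
If $\infty\in\mathcal E$ and the second expectation in (\ref{eq:delta}) is instead taken conditional on $E_i=\infty$, then (\ref{eq:decomp}) holds with the same weights and $R_g=0$.
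\end{prop}

SA state (\ref{eq:decomp}) without $R_g$. Their formula is therefore true exactly when $R_g=0$, and in particular when every unit is eventually treated or trends are parallel. Section \ref{sec:counter} shows that it can fail otherwise.

\subsection{Interpreting the coefficients under parallel trends}

\begin{prop}\label{prop:two}
Under Assumption \ref{as:pt}, $R_g=0$ and
\begin{equation}
\mu_g=\sum_{\ell}\sum_e\omega^g_{e,\ell}CATT_{e,\ell}.\label{eq:catt}
\end{equation}
\end{prop}

The sum covers the bin $g$, the other bins and the excluded periods. The last two groups of terms are what SA call contamination.

\subsection{Interpreting the coefficients under parallel trends and no anticipation}

\begin{prop}\label{prop:three}
Under Assumptions \ref{as:pt} and \ref{as:na},
\[
\mu_g=\sum_{\ell\ge0}\sum_e\omega^g_{e,\ell}CATT_{e,\ell}.
\]
\end{prop}

Post-treatment effects can thus enter even when $g$ consists of leads.\footnote{The display in Proposition 3 of SA has a strict inequality in the range of summation. The wording of that proposition includes relative period zero, as is needed.}

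\subsection{Interpreting the coefficients under parallel trends and homogeneity}

\begin{prop}\label{prop:four}
Under Assumptions \ref{as:pt} and \ref{as:hom},
\[
\mu_g=\sum_\ell\omega^g_\ell ATT_\ell,\qquad\text{where}\quad\omega^g_\ell=\sum_e\omega^g_{e,\ell}=\beta_g(D^\ell).
\]
If every bin is a single period, then for each included $\ell$,
\[
\mu_\ell=ATT_\ell+\sum_{\ell'\in g^{excl}}\omega^\ell_{\ell'}ATT_{\ell'}.
\]
\end{prop}

\subsection{Intuition for the decomposition}

Arrange the mean outcomes in a table with a row for each cohort and a column for each period. Variation within a cohort does not move the coefficients, because the bin indicators are the same for all its members. Raising one entry of the table by one moves $\mu_g$ by the weight of that cell. The total weight of a set of cells is therefore the response of $\mu_g$ to raising all of them by one.

If the set is a bin, the coefficient of that bin absorbs the change, which gives (i) and (ii). If the set consists of all rows of ever-treated cohorts, the unit effects absorb it. The weights in those rows then total zero, which leaves $-1$ for the excluded periods.

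\section{Illustration}\label{sec:examples}

\subsection{The never-treated term}\label{sec:counter}

Let $T=1$, let $E_i$ equal $1$ or $\infty$ with probability $1/2$ each, and include only relative period $0$. This is the two-by-two difference-in-differences design, so (\ref{eq:rank}) holds. Take
\[
Y_{i,t}=Y^\infty_{i,t}=t\cdot\mathbf 1\{E_i=1\}.
\]
Then $Y=D^0$, so $\mu_0=1$. On the other hand $\Delta_{1,0}=0$, $\Delta_{1,1}=1/2$ and $\omega^0_{1,0}=1$, so the three sums in (\ref{eq:decomp}) total $1/2$. The other half is $R_0=w^0_{\infty,1}\Delta_{\infty,1}=(-1)(-1/2)$.

The proof in SA loses this term when it expands a function of cohort and period in the variables $D^\ell\cdot\mathbf 1\{E_i=e\}$. All of these vanish on never-treated units, while the function need not.

\subsection{Weights in a pretrend coefficient}

The three-period example in Section 3.7 of SA can be derived without running a regression. Let $T=2$ and $\mathcal E=\{1,2\}$, and include relative periods $-2$ and $0$. The difference between cohorts 2 and 1 in $c_{-2}D^{-2}+c_0D^0$ is $(c_{-2},-c_0,c_0)$ over the three periods. It is constant only if it is zero, so (\ref{eq:rank}) holds.

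The indicator of a cohort is a unit effect and the indicator of a period is a time effect. Lemma \ref{lem:main}, with $a=b=0$, therefore shows that the cell weights sum to zero along every row and column. For $\mu_{-2}$, properties (i) and (ii) and the column sums force the table
\[
\begin{array}{c|rrr}
 & t=0 & t=1 & t=2\\\hline
e=1 & -1 & u & u\\
e=2 & 1 & -u & -u
\end{array}
\]
and the row sums give $u=1/2$. Under Assumptions \ref{as:pt} and \ref{as:na}, whatever the cohort shares,
\[
\mu_{-2}=\tfrac12\,(CATT_{1,0}-CATT_{2,0}+CATT_{1,1}).
\]
This recovers the finding of SA that a lead coefficient can be nonzero when there is no pretrend.

\section{Conclusions}\label{sec:conclusions}

The decomposition of SA follows from two facts: regression equations can be added, and deviations from cohort means do not affect the coefficients. Both can be read directly from the first-order conditions. Indexing cells by calendar time keeps the never-treated cohort in the calculation and shows what it contributes when trends are not parallel.

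\begin{thebibliography}{99}

\bibitem[Bhowal(2026)]{Bhowal}
Bhowal, S. (2026). ``What Staggered Difference-in-Differences Summaries Estimate: Aggregation, Binning, and Composition.'' arXiv:2612.31780.

\bibitem[Borusyak and Jaravel(2017)]{BJ}
Borusyak, K., and X. Jaravel (2017). ``Revisiting Event Study Designs, with an Application to the Estimation of the Marginal Propensity to Consume.'' Working paper, superseded by arXiv:2108.12419 (with J. Spiess).

\bibitem[de Chaisemartin and D'Haultf{\oe}uille(2023)]{dCDH}
de Chaisemartin, C., and X. D'Haultf{\oe}uille (2023). ``Two-way Fixed Effects and Differences-in-Differences Estimators with Several Treatments.'' \emph{Journal of Econometrics} 236(2). arXiv:2012.10077.

\bibitem[Gardner(2022)]{Gardner}
Gardner, J. (2022). ``Two-stage Differences in Differences.'' arXiv:2207.05943.

\bibitem[Goldsmith-Pinkham et al.(2024)]{GHK}
Goldsmith-Pinkham, P., P. Hull, and M. Koles\'ar (2024). ``Contamination Bias in Linear Regressions.'' \emph{American Economic Review} 114(12). arXiv:2106.05024.

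\bibitem[Mundlak(1978)]{Mundlak}
Mundlak, Y. (1978). ``On the Pooling of Time Series and Cross Section Data.'' \emph{Econometrica} 46(1), 69--85.

\bibitem[Shen et al.(2024)]{Shen}
Shen, Z., A. Chattopadhyay, Y. Lin, and J. R. Zubizarreta (2024). ``An Anatomy of Event Studies: Hypothetical Experiments, Exact Decomposition, and Weighting Diagnostics.'' arXiv:2410.17399.

\bibitem[Sun and Abraham(2021)]{SA}
Sun, L., and S. Abraham (2021). ``Estimating Dynamic Treatment Effects in Event Studies with Heterogeneous Treatment Effects.'' \emph{Journal of Econometrics} 225(2), 175--199. arXiv:1804.05785.

\bibitem[Wooldridge(2021)]{Wooldridge}
Wooldridge, J. M. (2021). ``Two-Way Fixed Effects, the Two-Way Mundlak Regression, and Difference-in-Differences Estimators.'' Working paper.

\end{thebibliography}

\appendix

\section{Adding up regressions}

\begin{lem}\label{lem:main}
If $E[Z_{i,t}\mid E_i=e]=a_e+b_t+x_{e,t}$ in every cell, then
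\[
\beta_g(Z)=\sum_{\text{cells }(e,t)}w^g_{e,t}\,x_{e,t}.
\]
\end{lem}

\begin{proof}
Let $\varepsilon_{i,t}=Z_{i,t}-E[Z_{i,t}\mid E_i]$, and let $\bar\varepsilon_i$ be its average over $t$. Then
\begin{equation}
Z_{i,t}=\sum_{(e,s)}x_{e,s}C^{e,s}_{i,t}+\Bigl[(a_{E_i}+\bar\varepsilon_i)+b_t+(\varepsilon_{i,t}-\bar\varepsilon_i)\Bigr].\label{eq:sum}
\end{equation}
The variable $\varepsilon_{i,t}-\bar\varepsilon_i$ sums to zero over $t$ and has mean zero given $E_i$. Since $E_i$ determines each $D^g_{i,t}$, it satisfies (\ref{eq:foc}). The bracket is thus a regression with every $c_g=0$. Now substitute for each $C^{e,s}$ its own regression. Linear combinations of residuals are residuals, so (\ref{eq:sum}) becomes a regression of $Z$, and its coefficient on $D^g$ is $\sum_{(e,s)}x_{e,s}w^g_{e,s}$.
\end{proof}

\section{Proofs of the decomposition results}

\subsection*{Proof of Proposition \ref{prop:one}}

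\begin{proof}
Apply Lemma \ref{lem:main} to $Z=Y$ with
\[
a_e=E[Y^\infty_{i,0}\mid E_i=e],\qquad b_t=E[Y^\infty_{i,t}-Y^\infty_{i,0}],\qquad x_{e,t}=\Delta_{e,t}.
\]
The cells with $e<\infty$ give the three sums in (\ref{eq:decomp}), and those with $e=\infty$ give $R_g$. Taking $b_t=E[Y^\infty_{i,t}-Y^\infty_{i,0}\mid E_i=\infty]$ instead, with $\Delta$ changed to match, makes $x_{\infty,t}=0$ and proves the last claim.

Next apply the lemma to $Z=D^S$ with $a=b=0$ and $x_{e,t}=\mathbf 1\{t-e\in S\}$:
\begin{equation}
\sum_{\ell\in S}\sum_e\omega^g_{e,\ell}=\beta_g(D^S).\label{eq:sets}
\end{equation}
If $S\in\mathcal G$, then $D^S$ is itself a regressor, so the right side is $\mathbf 1\{S=g\}$. This proves (i) and (ii). If $S=\{-T,\dots,T\}$, then $D^S=\mathbf 1\{E_i<\infty\}$ is a unit effect, so the right side is zero. Subtracting (i) and (ii) gives (iii). Finally, (iv) holds because $D^\ell\cdot\mathbf 1\{E_i=\infty\}=0$.
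\end{proof}

\subsection*{Proof of Proposition \ref{prop:two}}

\begin{proof}
By Assumption \ref{as:pt}, the second expectation in (\ref{eq:delta}) is unchanged by conditioning on $E_i=e$. Hence $\Delta_{e,t}=E[Y_{i,t}-Y^\infty_{i,t}\mid E_i=e]$. This is $CATT_{e,t-e}$ for finite $e$ and zero for $e=\infty$. Substitute in (\ref{eq:decomp}).
\end{proof}

\subsection*{Proof of Proposition \ref{prop:three}}

\begin{proof}
Assumption \ref{as:na} removes the terms of (\ref{eq:catt}) with $\ell<0$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:four}}

\begin{proof}
Put $CATT_{e,\ell}=ATT_\ell$ in (\ref{eq:catt}) and use (\ref{eq:sets}) with $S=\{\ell\}$. When the bins are single periods, (i) and (ii) give $\omega^\ell_\ell=1$ and $\omega^\ell_{\ell'}=0$ for every other included $\ell'$.
\end{proof}

\section{Supplementary remarks on population regressions}

Any statement about $\mu_g$ presupposes that the regression coefficients are well defined. For completeness we record the standard check, and confirm that Definition \ref{def:reg} describes the same coefficients as the formula in SA.

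\begin{rem}[Existence and uniqueness]\label{rem:defined}
The difference of two regressions of $Z$ is a regression of the zero outcome. Multiply it by its residual $\upsilon_{i,t}$, sum over $t$, and then take expectations. By (\ref{eq:foc}), $E[\sum_t\upsilon_{i,t}^2]=0$. Hence $\sum_gc_gD^g_{i,t}=-\alpha_i-\lambda_t$, so $\alpha_i$ is a function of $E_i$, and (\ref{eq:rank}) gives $c=0$. This is uniqueness.

For a cell indicator, run least squares on the finite table of cells, with cohort, period and bin indicators as regressors and with weights $\Pr\{E_i=e\}$. The first-order conditions are (\ref{eq:foc}), so a regression exists. The substitution in (\ref{eq:sum}), with $a=b=0$, then constructs a regression of any integrable $Z$.
\end{rem}

\begin{rem}[Agreement with the closed form]
Let $\mathbf D_{i,t}=(D^g_{i,t})_{g\in\mathcal G}$. Form $\ddot{\mathbf D}_{i,t}$ by subtracting the unit's time average and then subtracting the expectation of the result. It sums to zero over $t$, has mean zero, and differs from $\mathbf D_{i,t}$ by a bounded unit effect and a time effect. Multiplying (\ref{eq:reg}) by $\ddot{\mathbf D}_{i,t}$, summing over $t$ and taking expectations gives
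\[
\sum_tE[\ddot{\mathbf D}_{i,t}Z_{i,t}]=\Bigl(\sum_tE[\ddot{\mathbf D}_{i,t}\mathbf D_{i,t}^{\intercal}]\Bigr)c.
\]
This is the system that SA invert. Its matrix annihilates any $c$ for which $c^{\intercal}\mathbf D_{i,t}=a_{E_i}+b_t$, so the invertibility they require implies (\ref{eq:rank}). None of the proofs above uses this remark.
\end{rem}

\end{document}
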